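# Heavyweight PINQ: Completeness for Interactive Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every program written against the PINQ API is differentially private. We study the converse. When its budget is kept in concentrated differential privacy, PINQ is complete for statistical analysis: every interactive mechanism with pure or concentrated privacy can be simulated online by a program that only groups, partitions, unites and counts. A purely private mechanism on $n$ independent samples needs $\tilde O(n^2)$ samples, and the number $T$ of rounds enters only polylogarithmically. With PINQ's original pure budget the overhead in $T$ is $\sqrt T$, and in Featherweight PINQ it is $T$. Both rates are optimal up to logarithms, whatever stable transformations and non-interactive primitives are provided.

## 1 Introduction

Differential privacy [7] requires that one individual change the probability of any outcome by a factor of at most $e^\varepsilon$. McSherry's PINQ [22] gives a programmer this guarantee without asking for a proof. The data sit behind an API of stable transformations and noisy aggregates, and every query is charged to a budget.

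Ebadi and Sands [10] formalised the core of this design as *Featherweight PINQ* and proved it sound. Their model allows a table to be partitioned only if the parts are queried at once and then discarded. In PINQ itself the parts can be kept, split further, reunited and queried adaptively. They identify this as the main gap in their model, and leave open whether it affects the programs one can write.

**The converse of soundness.** Their question is part of a larger one: which private mechanisms are lost by programming in PINQ? Interactive mechanisms are the hard case, for three reasons.

- A mechanism may keep secret random state, such as the noisy threshold of the sparse vector technique [8]. PINQ keeps none.
- A mechanism may consult all the data in every round at a fixed total cost. PINQ charges for queries one at a time.
- Each answer is due before the next question is known, so the output cannot be treated as a single object.

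In this paper we determine how the loss depends on the length of the interaction. Suppose a private mechanism uses $n$ samples from an unknown distribution and gives $T$ one-bit answers. We ask how many samples a PINQ program needs to produce nearly the same distribution of conversations with every analyst. Table 1 gives the answer.

| | Pure budget | Concentrated budget |
|---|---|---|
| Featherweight PINQ | $T$ | $\sqrt T$ |
| PINQ | $\sqrt T$ | $1$ |

*Table 1. Samples necessary and sufficient to simulate every purely private $T$-round mechanism, up to factors polynomial in $n$ and $\log T$.*

The bottom right entry is our main result. The upper bounds use only standard operators and noisy counts, while the lower bounds allow arbitrary stable transformations and non-interactive primitives. We also show that the original PINQ simulates sparse vector and private multiplicative weights [17] with overhead polylogarithmic in $T$. Finally, we give one stateful primitive that makes PINQ complete under a pure budget.

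## 2 PINQ

We begin with an example of what adaptive partitioning can do. An analyst sends predicates one at a time. Each holds for all $N$ records or for none, and we must announce the first that holds as soon as it arrives.

```
var rest = data;
for (int t = 1; t <= T; t++) {
   var q = analyst.NextPredicate();
   var parts = rest.Partition(new[] {false, true}, q);
   if (parts[true].NoisyCount(B) > N/2) { analyst.Reply(1); break; }
   analyst.Reply(0);
   rest = parts[false];
}
```
*Listing 1. Waiting for a predicate to hold.*

A partitioned table is charged the maximum of the charges of its parts. The whole loop therefore costs $B$, although it may make $T$ counts of cost $B$ each. It succeeds with high probability when $N$ is a large multiple of $(\log T)/B$. We shall see that Featherweight PINQ needs $N=\Omega(T/B)$ for this task.

The example relies on the promise, and on the fact that all answers but one are known in advance. A general mechanism offers neither.

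## 3 Idealised Programs and Mechanisms

This section describes the client programs and what it means for one to simulate a mechanism. As in [10], a table is a finite set of records and the distance between tables is $|x\ominus x'|$.

**Two currencies.** Write $D_\alpha$ for Rényi divergence. A randomised function is *$\gamma$-zCDP* [4] if $D_\alpha\le\alpha\gamma$ between its outputs on neighbouring inputs, for every $\alpha>1$. By [4], inputs at distance $d$ then give $D_\alpha\le\alpha\gamma d^2$, and $\varepsilon$-differential privacy ($\varepsilon$-DP) implies $(\varepsilon^2/2)$-zCDP.

We treat two systems together, indexed by $p\in\{1,2\}$. In $\mathrm{PINQ}_1$ a primitive with parameter $\gamma$ is a $\gamma$-DP randomised function of a table. In $\mathrm{PINQ}_2$ it is a $\gamma$-zCDP one.

The primitive Count returns the size of a table plus integer noise $Z$ with $\Pr[Z=z]\propto e^{-\gamma|z|^p}$. It has parameter $\gamma$, and
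$$\Pr[|Z|\ge s]\le 2e^{-\gamma s^p}.\tag{1}$$
For $p=2$ these facts are proved in [5].

**Client programs.** A client starts with a variable *input* and may issue three kinds of command.

1. It may define a new table $u:=F(u_1,\dots,u_k)$. Here $F$ must have a stability $(c_1,\dots,c_k)$: changing each argument $i$ by $d_i$ records changes the result by at most $\sum_i c_id_i$.
2. It may partition a table into finitely many new tables, using any function of the record as key.
3. It may apply a primitive to a table and receive the result.

GroupBy, Union and Where have stabilities $(2)$, $(1,1)$ and $(1)$ [10]. Clients may toss coins, which need not be secret. A client is *featherweight* if it uses partition only in the parallel queries of [10]: each part is queried immediately, with a common parameter, and is never used again.

**Interactive mechanisms.** A *$T$-round mechanism* $M$ holds $z\in\mathcal U^n$, where $\mathcal U$ is finite. In round $t$ it receives a question $q_t$ from an analyst and returns a bit $a_t$. Longer answers are sent bit by bit. The mechanism may keep any secret state. It is $\varepsilon$-DP, or $\rho$-zCDP, if for every analyst the transcript has that property with respect to changing one coordinate of $z$. A client converses with an analyst in the same way, issuing finitely many commands between $q_t$ and $a_t$.

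**Definition 1 (Simulation).** A client *simulates $M$ with $N$ records and error $\beta$* if, for every distribution $P$ on $\mathcal U$ and every analyst, the following two transcripts are within total variation distance $\beta$:

- that of $M$ on $z\sim P^n$;
- that of the client on the table $\{(i,x_i):1\le i\le N\}$, where $x\sim P^N$.

Thus whatever $M$ achieves about the population $P$, the client achieves with at most $\beta$ more failure probability. Privacy will hold for all input tables.

**Definition 2 (Predictability).** $M$ is *$m$-predictable* if some deterministic rule that guesses $a_t$ from $q_1,a_1,\dots,q_t$ is wrong at most $m$ times in expectation, for every input and analyst.

## 4 The Protected System

We now describe the budget rule, and then use it to give each record an allowance of its own.

### 4.1 Charges

The commands issued so far form an acyclic graph of tables. Given a weight $\omega(Q)\ge0$ for each query $Q$, define, from the newest table backwards,
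$$\mathrm{cost}(u)=\sum_{Q\text{ on }u}\omega(Q)\;+\sum_{\substack{v:=F(\dots),\ i\,:\\ u\text{ is argument }i}}c_i\,\mathrm{cost}(v)\;+\sum_{\substack{\text{partitions of }u\\ \text{into }u_1,\dots,u_k}}\max_i\mathrm{cost}(u_i).\tag{2}$$
The *scaling factor* $s(u)$ is the value of $\mathrm{cost}(\mathit{input})$ when the only query is one of weight 1 on $u$.

A query with parameter $\gamma$ on $u$ has weight $s(u)^{p-1}\gamma$. It is accepted if $\mathrm{cost}(\mathit{input})$ remains at most the budget $B$. Otherwise it is dropped and the client receives $\bot$. Given the commands, acceptance does not depend on the data.

For $p=1$ this is the computation performed by PINQ's agents [13, 22]. For $p=2$ it is the same computation in the other currency. For a featherweight client it reduces to deducting $s(u)^p\gamma$ for each parallel query on $u$, which for $p=1$ is the rule of [10].

**Lemma 1 (Soundness).** *Let $x,x'$ be inputs at distance $\delta$. For a sequence of commands, let $d_Q$ be the distance between the two values of the table queried by $Q$. Then the accepted queries satisfy*
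$$\sum_Q\gamma_Q\,d_Q^{\,p}\le B\delta^p.$$
*The two views of any client have probability ratio at most $e^{B\delta}$ if $p=1$, and satisfy $D_\alpha\le\alpha B\delta^2$ if $p=2$.*

*Proof.* Let $d(u)$ be the distance between the two values of $u$. Multiply (2) by $d(u)$ and sum over $u$. A transformation has $\sum_ic_id(u_i)\ge d(v)$, and a partition has $d(u)=\sum_id(u_i)$. Hence
$$\sum_u\mathrm{cost}(u)d(u)\ \ge\ \sum_Q\omega(Q)d_Q+\sum_{u\ne \mathit{input}}\mathrm{cost}(u)d(u).$$
So $\sum_Q\omega(Q)d_Q\le\mathrm{cost}(\mathit{input})\,\delta$ for any weights. A single unit weight gives $d(u)\le s(u)\delta$, and the actual weights then give the first claim.

For $p=1$, multiply the probability ratios of the answers. For $p=2$, argue as in [12]. If $R$ is the likelihood ratio of the view so far, then $R^\alpha\exp(-\alpha(\alpha-1)\sum\gamma_Qd_Q^2)$ is a supermartingale under $x'$. ∎

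### 4.2 Metered Sums

Fix a table $u$, an integer precision $\lambda\ge1$, an allowance $\Lambda>0$ and a parameter $\gamma>0$. In round $t$ the client chooses a function $v_t$ from records to $(-1,1)\cap2^{-\lambda}\mathbb Z$. A record $g$ is *solvent* in round $t$ if $\sum_{s\le t}|v_s(g)|^p\le\Lambda$.

**Lemma 2 (Metered sums).** *Using Partition, Union and Count, a client can obtain in every round*
$$\sum_{g\in u\text{ solvent}}v_t(g)+Z_t .$$
*The noise $Z_t$ is fresh, its law depends only on $p,\lambda,\gamma$, and $\Pr[|Z_t|>2\lambda(\lambda/\gamma)^{1/p}]\le4\lambda e^{-\lambda}$. The total charge to $u$ is at most $s(u)^{p-1}\gamma\Lambda$, however many rounds there are.*

*Proof.* For each $b\in[0,\Lambda]\cap2^{-p\lambda}\mathbb Z$, keep a table $u_b$ of the records that have spent exactly $b$. Initially $u_0=u$ and the others are empty. A round has three steps.

1. Partition each $u_b$ by the value $v$ of $v_t$ into tables $u_{b,v}$. Discard those with $b+|v|^p>\Lambda$.
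2. For each sign and each $i\in\{1,\dots,\lambda\}$, unite the remaining parts for which $v$ has that sign and the $i$th binary digit of $|v|$ is 1. Count the union with parameter $\gamma2^{-pi}$. Add the answers with coefficients $\pm2^{-i}$.
3. Let the new $u_{b'}$ be the union of the parts with $b+|v|^p=b'$.

This computes the stated sum. The noise bound is (1) applied to each of the $2\lambda$ terms.

Each part enters a given queried union at most once, and enters at most one table of the next round. By backward induction, a single unit query therefore gives every table in the construction cost at most 1. So all scaling factors are at most $s(u)$.

Put $\omega=s(u)^{p-1}\gamma$. The queries of one round charge $u_{b,v}$ at most $\omega\sum_i2^{-pi}\le\omega|v|^p$, where the sum is over the nonzero digits of $|v|$. A second backward induction gives
$$\mathrm{cost}(u_b)\le\max_v\big[\omega|v|^p+\omega(\Lambda-b-|v|^p)\big]=\omega(\Lambda-b).\qquad∎$$

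## 5 Completeness for PINQ

Our client divides the data into blocks. Each block computes the probability that $M$, run on a sample from that block, would answer 1 next, given the conversation so far. The client combines these probabilities by metered sums. This section develops the tools, describes the client and states the theorem.

### 5.1 Distances Between Transcripts

Fix a deterministic analyst, so that a transcript is a string $\tau\in\{0,1\}^T$. A *strategy* $\nu$ assigns to every prefix $\tau_{<t}$ a probability $\nu_t$ that the next bit is 1. It determines a distribution, also written $\nu$. Conversely, a distribution determines a strategy if we use $1/2$ on null prefixes. Define
$$h(r,r')=1-\sqrt{rr'}-\sqrt{(1-r)(1-r')},\qquad \mathcal H(\mu,\nu)=\sum_{t=1}^Th(\mu_t,\nu_t).$$
Here $h$ is the squared Hellinger distance between two bits, and $\mathcal H$ is a function of $\tau$.

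**Lemma 3.** *(i) $\mathbb E_\mu\mathcal H(\mu,\nu)\le\frac12\mathrm{KL}(\mu\|\nu)$. (ii) $\mathrm{TV}(\mu,\nu)\le9\sqrt\eta$, where $\eta=\mathbb E_\mu\min(1,\mathcal H(\mu,\nu))$.*

*Proof.* Part (i) follows from the chain rule and the inequality $2h\le\mathrm{KL}$ for one bit.

For (ii), work under $\mu$. Put $h_t=h(\mu_t,\nu_t)$ and $\Gamma_t=(\nu(\tau_{\le t})/\mu(\tau_{\le t}))^{1/2}$, so that $\mathbb E[\Gamma_{t+1}\mid\tau_{\le t}]=\Gamma_t(1-h_{t+1})$. Let $\sigma$ be the first $t\ge0$ at which $t=T$, or $\Gamma_t>2$, or $h_1+\dots+h_{t+1}>1$. This is a stopping time, and
$$1-\mathbb E\Gamma_\sigma=\mathbb E\sum_{t<\sigma}\Gamma_th_{t+1}\le2\eta.$$
Since $\mathbb E\Gamma_\sigma^2\le1$, we get $\mathbb E(\Gamma_\sigma-1)^2\le4\eta$. Hence $\Pr[\sigma<T]\le4\eta+\eta$, and
$$\mathrm{TV}(\mu,\nu)=\mathbb E(1-\Gamma_T^2)_+\le5\eta+2\,\mathbb E|1-\Gamma_\sigma|\le9\sqrt\eta.\qquad∎$$

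A *block of width $k$* is an $n\times k$ array $g$ of elements of $\mathcal U$. Let $M_g$ be the transcript distribution of $M$ run on one uniformly chosen entry from each row. Its next-bit probability depends only on $g$ and the conversation so far. If the entries are independent samples from $P$, then $\mu:=\mathbb E_gM_g$ is the distribution we wish to simulate.

**Lemma 4 (Wide blocks agree).** *Let $g$ be such a random block, let $\tau\sim\mu$ be independent of it, and let $L\ge1$. Then*
$$\mathbb E\min(L,\mathcal H(\mu,M_g))\le\begin{cases}\varepsilon^2n/k&\text{if $M$ is $\varepsilon$-DP, }\varepsilon\le1,\\ 21\rho nL/k&\text{if $M$ is $\rho$-zCDP, }\rho\le1.\end{cases}$$

*Proof.* **Case 1: pure privacy.** Fix $\tau$ in the support of $\mu$. Conditioning on the entry chosen from one row writes $M_g(\tau)$ as an average of $k$ numbers. All possible values of these numbers are within a factor $e^\varepsilon$ of each other. Changing one entry therefore changes $\ln M_g(\tau)$ by at most $(e^\varepsilon-1)/k\le2\varepsilon/k$. McDiarmid's bound on the moment generating function gives
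$$\ln\mathbb E_gM_g(\tau)-\mathbb E_g\ln M_g(\tau)\le\frac{nk}8\Big(\frac{2\varepsilon}k\Big)^2.$$
Averaging over $\tau$ yields $\mathbb E_g\mathrm{KL}(\mu\|M_g)\le\varepsilon^2n/(2k)$. Now use Lemma 3(i).

**Case 2: concentrated privacy.** The quantity $\mathbb E_g\mathrm{KL}(M_g\|\mu)$ is the mutual information between $g$ and a transcript drawn from $M_g$. Expand it by the chain rule over rows.

Fix the rows before row $i$. Let $\nu_y$ be the transcript law when $z_i=y$, earlier coordinates are drawn from their rows, and later ones are drawn from $P$. Put $\bar\nu=\mathbb E_{y\sim P}\nu_y$. Joint convexity gives $\chi^2(\nu_y\|\bar\nu)\le e^{2\rho}-1\le7\rho$. As $\mathrm{KL}\le\chi^2$, the term for row $i$ is at most
$$\mathbb E\,\chi^2\Big(\tfrac1k\textstyle\sum_{j=1}^k\nu_{y_j}\,\Big\|\,\bar\nu\Big)=\tfrac1k\,\mathbb E\,\chi^2(\nu_y\|\bar\nu)\le7\rho/k.$$
Thus $\mathbb E_g\mathrm{KL}(M_g\|\mu)\le7\rho n/k$.

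Pointwise, $\mu\le2M_g+2(\sqrt\mu-\sqrt{M_g})^2$, and $\sum_\tau(\sqrt\mu-\sqrt{M_g})^2\le\mathrm{KL}(M_g\|\mu)$. With Lemma 3(i), this gives $\mathbb E_\mu\min(L,\mathcal H)\le(1+2L)\,\mathrm{KL}(M_g\|\mu)$. ∎

### 5.2 Encoding a Probability

We cannot simply add noise to a probability. An answer that should have probability $1/T$ would then be given far too often. We therefore encode probabilities so that noise of constant size causes no error at all.

Let $Z$ be any random variable with $|Z|\le1$. Let $W$ be uniform on $[-1,1]$, and let $V$ have density $f(v)=\frac12e^{-|v|}$, all three independent. Put
$$\varphi(w)=\Pr[w+Z+W>0],\qquad G(u)=\mathbb E\,\varphi(u-V).$$
The function $\varphi$ is $\frac12$-Lipschitz. It equals 0 on $(-\infty,-2]$ and 1 on $[2,\infty)$.

Let $\kappa$ clip its argument to $[-3,3]$. For $r\in[0,1]$ and a bounded function $w:\mathbb R\to\mathbb R$, define
$$\mathrm{Enc}(r)=\big(v\mapsto\kappa(G^{-1}(r)-v)\big),\qquad \mathrm{Dec}(w)=\mathbb E\,\varphi(w(V)),$$
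where $G^{-1}(0)=-\infty$ and $G^{-1}(1)=\infty$. Since $\varphi\circ\kappa=\varphi$, we have $\mathrm{Dec}(\mathrm{Enc}(r))=r$. Norms of functions are taken under the law of $V$.

**Lemma 5 (Encoding).** *There is an absolute constant $C\ge1$, independent of the law of $Z$, such that:*

1. $\|\mathrm{Enc}(r)-\mathrm{Enc}(r')\|_2^2\le C\,h(r,r')$;
2. $h(\mathrm{Dec}(w),r)\le C\,\|w-\mathrm{Enc}(r)\|_2^2$ *for every bounded $w$;*
3. $\|\mathrm{Enc}(r)-\mathrm{Enc}(b)\|_1\le C\,\|\mathrm{Enc}(r)-\mathrm{Enc}(b)\|_2^2$ *for $b\in\{0,1\}$.*

*Proof.* Write $\lesssim$ for inequality up to an absolute constant. $G$ is the distribution function of $V-Z-W$, and $|Z+W|\le2$. Hence $G'(u)$, $\min(G(u),1-G(u))$ and $\Pr[|u-V|<3]$ are all within absolute constant factors of $f(u)$.

(1) Let $r=G(u)\le r'=G(u')$. Then
$$\mathrm{Enc}(r')(v)-\mathrm{Enc}(r)(v)=\int_u^{u'}\mathbf 1[|s-v|<3]\,ds.\tag{3}$$
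By Minkowski's inequality, the 2-norm of this function is $\lesssim\int_u^{u'}\sqrt f$. The function $\theta=\arcsin\sqrt G$ has derivative $G'/(2\sqrt{G(1-G)})\gtrsim\sqrt f$. Finally,
$$h(r,r')=1-\cos(\theta(u')-\theta(u))\gtrsim(\theta(u')-\theta(u))^2.$$

(2) Put $e=w-\mathrm{Enc}(r)$, $\eta=\|e\|_2^2$, $r_*=\min(r,1-r)$ and $u=G^{-1}(r)$. The event $|u-V|<3$ has probability $\lesssim r_*$, and on it $|\varphi(w)-\varphi(\mathrm{Enc}(r))|\le|e|$. Off this event $\mathrm{Enc}(r)=\pm3$. The difference then vanishes unless $|e|>1$, so it is at most $e^2$. By Cauchy–Schwarz,
$$\delta:=|\mathrm{Dec}(w)-r|\lesssim\sqrt{r_*\eta}+\eta.$$
Now $h(\mathrm{Dec}(w),r)\le\min(\delta,\delta^2/r_*)$. Use the first bound if $r_*\le\eta$ and the second otherwise.

(3) By (3), the 1-norm is $\lesssim|r-b|\le2h(r,b)$. Apply part 2 with $w=\mathrm{Enc}(r)$ and target $b$. ∎

### 5.3 The Simulating Client

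Fix a *reference* strategy $\nu^\circ$ that does not use the data. For a strategy $\nu$ and a transcript $\tau$, put
$$X(\nu)=\big(\mathrm{Enc}(\nu_t)-\mathrm{Enc}(\nu^\circ_t)\big)_{t\le T}.$$
This is a vector in the Hilbert space with norm $\|X\|^2=\sum_t\|X_t\|_2^2$. The *truncation* $[X]_L$ keeps coordinate $t$ if $\sum_{s\le t}\|X_s\|_2^2\le L$, and replaces it by zero otherwise. Coordinate $t$ of either vector is known when question $t$ arrives.

The client has levels $j=0,\dots,\ell$. Level $j$ consists of $K_j$ blocks of width $2^j$, and all blocks are disjoint. One GroupBy on the record identifiers turns each block into a single record, and one Partition separates the levels. For a block $g$, with left half $g'$ when its width exceeds 1, define
$$Y_g=[X(M_g)]_{L_0},\qquad \Delta_g=\begin{cases}Y_g&\text{at level }0,\\ [Y_g-Y_{g'}]_{L_j}&\text{at level }j\ge1.\end{cases}$$

In round $t$ the client does the following.

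1. It draws fresh copies $V_t,W_t$ of $V,W$.
2. It defines $v_t(g)$ to be $\Delta_{g,t}(V_t)/16$, rounded towards zero to $\lambda$ binary digits. This lies in $(-1,1)$ because $|\Delta_{g,t}|\le12$. Malformed blocks get the value 0.
3. It obtains a metered sum $y_{j,t}$ of $v_t$ on each level $j$, with allowance $\Lambda_j$ and parameter $\gamma_j$.
4. It answers 1 exactly when $\ \mathrm{Enc}(\nu^\circ_t)(V_t)+\sum_j16\,y_{j,t}/K_j+W_t>0$.

Let $\hat Z$ be the total count noise in the sum in step 4. The encoding is built from $Z=\hat Z\,\mathbf 1[|\hat Z|\le1]$, whose law is fixed by the parameters.

The levels telescope, apart from truncation. Narrow blocks carry a large signal, but many of them are available to hide it. Wide blocks are few, but they report only small corrections and so need only small allowances.

Below, $\tilde O$ hides factors polylogarithmic in $nT/(\beta B)$. None of the bounds depends on $\mathcal U$.

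**Theorem 1 (Completeness).** *Let $B,\beta,\varepsilon,\rho\in(0,1]$, let $M$ be a $T$-round mechanism on $n$ samples, and put $I=n(1+\varepsilon n)$. In each case below, a client with budget $B$ simulates $M$ with $N$ records and error $\beta$.*

| Case | System | Mechanism | $N$ |
|---|---|---|---|
| (a) | $\mathrm{PINQ}_2$ | $\varepsilon$-DP | $\tilde O\big(I/(\beta^2\sqrt B)\big)$ |
| (b) | $\mathrm{PINQ}_2$ | $\rho$-zCDP | $\tilde O\big(n^4/(\beta^4\sqrt B)\big)$ |
| (c) | $\mathrm{PINQ}_1$ | $\varepsilon$-DP | $\tilde O\big(I\sqrt T/(\beta^2B)\big)$ |
| (d) | $\mathrm{PINQ}_1$ | $\varepsilon$-DP, $m$-predictable | $\tilde O\big(I(1+m)/(\beta^4B)\big)$ |
| (e) | featherweight $\mathrm{PINQ}_p$ | $\varepsilon$-DP | $\tilde O\big(I(T/B)^{1/p}/\beta^2\big)$ |

*Clients (a)–(d) use only GroupBy, Partition, Union and Count. Client (e) uses only GroupBy, Where and Count.*

Appendix A chooses the parameters and gives the proof.

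**Corollary 1.** *If $\varepsilon\le1$ and $n\ge1/\varepsilon$, every $\varepsilon$-DP interactive mechanism on $n$ samples is simulated in $\mathrm{PINQ}_2$ with budget $\varepsilon^2/2$ and $\tilde O(n^2/\beta^2)$ records.*

**Corollary 2.** *Consider sparse vector or private multiplicative weights, in a $1$-DP form with at most $c$ above-threshold rounds and $b$-bit numerical answers. Either is simulated in the original $\mathrm{PINQ}_1$ with $\mathrm{poly}(n,c,b,\log T,1/\beta,1/B)$ records.*

For Corollary 2, encode each answer as a flag followed by $b$ bits, all zero in a below-threshold round. Always guessing 0 is then wrong at most $c(b+1)$ times, so case (d) applies.

## 6 Lower Bounds

We next show that the powers of $T$ in Theorem 1 cannot be lowered by enlarging the library of transformations or primitives.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $T$, with $|\mathcal U|=16^T$. Clients may use arbitrary stable transformations and primitives.*

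1. *Some $1$-DP mechanism on one sample requires $N\ge c\sqrt T/B$ records for simulation in $\mathrm{PINQ}_1$ with error $1/100$.*
2. *The $1$-DP AboveThreshold mechanism on $n=O(\log T)$ samples requires $N\ge c(T/B)^{1/p}$ records for simulation by a featherweight client of $\mathrm{PINQ}_p$ with error $1/100$.*

The proof is in Appendix B. Part 2 is proved for the task of Listing 1. It answers the question of Ebadi and Sands: restricting partition can increase the amount of data required exponentially. Part 1 shows that PINQ's composition principles, even in their full adaptive form, do not generate all of pure differential privacy.

## 7 Related Work

Our model extends that of [10]. Later work on adaptive partitioning concerns soundness. Ektelo [25] proves it for nested partitions, and [16, 18] prove concurrent composition theorems for interactive mechanisms. Lemma 1 is in this tradition. The survey [13] describes PINQ's agents and lists expressivity among the main design questions for such systems.

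The closest general result is due to Bun et al. [3]. They turn a non-interactive private algorithm for a statistical task into a replicable one, with near-quadratic overhead. Its output can then be released by private voting. Their reduction uses correlated sampling of the entire output, which is unavailable when future questions are unknown. Lemma 4 is a version of their step from privacy to perfect generalisation. We know of no earlier completeness theorem for interactive mechanisms in a counting API.

Steinke [24] and Leeman and Manurangsi [21] study one task, selection, using noisy answers to arbitrary low-sensitivity queries. Asi et al. [1] prove that noisy sums of per-record functions, with compositional accounting, need $\Omega(\sqrt d)$ samples to select among $d$ candidates. They propose sparse vector as an additional primitive. Their model has no GroupBy, so their bound does not apply to our client. Sparse vector is also a standard example of a privacy proof that goes beyond composition [2]. Theorem 2 confirms this for sequential composition of arbitrary primitives, while Corollary 2 shows that adaptive partitioning changes the picture.

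Several of our ingredients are known.

- Computing on blocks is sample-and-aggregate [23]. SubMix [15] aggregates next-token distributions under per-part budgets.
- Retiring a record when its allowance runs out appears in [11, 12, 20]. Lemma 2 expresses this through PINQ's own charges.
- The telescoping over widths is multilevel Monte Carlo [14].
- Lemma 3 is a variant of Hellinger chain rules such as that of [19].
- The mechanism in Theorem 2(1) is an online analogue of the local randomisers of [6].

## 8 Limitation and Extension

This section records what the theorems leave open, and then removes the $\sqrt T$ barrier for pure budgets.

**Limitations.** Simulation concerns independent samples and the distribution of transcripts. It does not reproduce $M$ on each fixed table, and it does not cover general $(\varepsilon,\delta)$-private mechanisms. The client issues polynomially many commands, but its key functions compute conditional probabilities of $M$, which may take exponential time. It also reunites parts, so our proof does not apply to systems whose tables must form a tree. We do not claim that the powers of $n$ are optimal.

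**A complete API for pure privacy.** By Theorem 2, no non-interactive primitive makes $\mathrm{PINQ}_1$ complete. One stateful primitive does. It keeps a signed balance, so that privacy losses of opposite sign can cancel.

A *signed meter* has parameters $K$, $\Lambda\ge1$ and $0<\sigma\le K$. A key function divides its table into $K$ slots. In round $t$ the client supplies a function from slot contents to $[-1,1]$. Slot $i$ contributes the value $v_{i,t}$ of this function, provided that
$$\sum_{s<t}v_{i,s}^2\le\Lambda\qquad\text{and}\qquad\Big|\sum_{s<t}v_{i,s}\,y_s\Big|\le2K\Lambda.$$
Otherwise $v_{i,t}=0$. The meter returns $y_t=\sum_iv_{i,t}+\mathcal N(0,\sigma^2)$. If $|y_t|>2K$, it instead returns $\bot$ and stops. Opening a meter is charged as a single query with parameter $20K\Lambda/\sigma^2$.

**Theorem 3.** *In $\mathrm{PINQ}_1$ with signed meters, every client with budget $B$ is $B$-DP. For $B,\beta,\varepsilon\in(0,1]$, every $\varepsilon$-DP $T$-round mechanism on $n$ samples can be simulated with error $\beta$ and $\tilde O\big(n(1+\varepsilon n)^2/(\beta^4B)\big)$ records.*

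The proof is in Appendix C.

## 9 Conclusion

Adaptive partitioning, the feature omitted from Featherweight PINQ, is what allows PINQ to sustain long interactions. With a concentrated budget, it makes grouping, uniting and counting sufficient for every interactive statistical analysis that has pure or concentrated privacy. The overhead is polynomial in the sample size and polylogarithmic in the length. With a pure budget the same holds for predictable mechanisms. The general case then costs a factor $\sqrt T$, which one stateful primitive removes.

## A Proof of Theorem 1

The client will not depend on $P$ or on the analyst. For the analysis, fix $P$ and fix the analyst's coins. Let $\mu$ be the target distribution and $C$ the constant of Lemma 5.

**Step 1: Parameters.** In case (d), let $\nu^\circ$ be the guessing rule and put $H=1+m$, where we may assume $m\le T$. In the other cases let $\nu^\circ$ be $M$ on an arbitrary fixed input. Put $H=n^2$ in case (b), and $H=1+\varepsilon n$ in cases (a), (c) and (e). Then
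$$\mathbb E_\mu\mathcal H(\mu,\nu^\circ)\le H.\tag{4}$$
In case (d) this follows from $h(r,b)\le|r-b|$. Otherwise it follows from Lemma 3(i), convexity of KL and group privacy.

Set
$$\eta=\frac{\beta^2}{648C},\qquad L_0=\frac{4CH}\eta,\qquad D=\begin{cases}63CnL_0&\text{in case (b)},\\3C(1+\varepsilon n)&\text{otherwise.}\end{cases}$$
Let $\ell\ge1$ be least with $36(\ell+1)D2^{-\ell}\le\eta$, so that $2^\ell=\tilde O(D/\beta^2)$. Put $L_j=4^{\ell-j}$ for $1\le j\le\ell$. Let $\lambda=\lceil C'\ln(2nT/(\beta B))\rceil$ for a large absolute constant $C'$; in particular $\lambda\ge\ell+1$. Define
$$A_j=\begin{cases}L_j&\text{in cases (a), (b)},\\ \sqrt{TL_j}&\text{in case (c)},\\ 2CL_0&\text{in case (d)},\\ \lambda T&\text{in case (e)},\end{cases}$$
and
$$\Lambda_j=2A_j+\lambda,\qquad\gamma_j=\frac B{4\Lambda_j},\qquad K_j=\Big\lceil2^{\ell-j}+32\lambda^2(\lambda/\gamma_j)^{1/p}\Big\rceil.$$
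None of these depends on the encoding, so they may be used to define it.

The number of records is
$$N=\sum_jn2^jK_j=\tilde O\Big(n2^\ell+n\sum_j2^j(A_j/B)^{1/p}\Big).$$
Since $2^j\sqrt{L_j}=2^\ell$ for $j\ge1$, this gives the five stated bounds.

**Step 2: Budget.** In cases (a)–(d), each level has scaling factor 2. By Lemma 2 it is charged at most $2^{p-1}\gamma_j\Lambda_j\le B/2$. The Partition into levels passes on the maximum of these charges, and GroupBy doubles it. So no query is refused.

In case (e), every block is always solvent because $\Lambda_j\ge T$. Each table counted in Lemma 2 can then be obtained directly from the grouped table by Where. All $\gamma_j$ equal a common $\gamma\le B/(8\lambda T)$. A round costs at most $2^p\cdot2(\ell+1)\gamma\le B/T$, so again no query is refused.

**Step 3: One block.** Call $\tau$ *good* if $\|X(\mu)\|^2\le L_0/4$. By (4), Lemma 5(1) and Markov's inequality, $\tau\sim\mu$ is good except with probability $\eta$.

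Suppose $\tau$ is good. If truncation changes $X(M_g)$, then $\|X(M_g)\|>\sqrt{L_0}$, and hence $\|X(M_g)-X(\mu)\|\ge\|X(\mu)\|$. In that event
$$\|Y_g-X(\mu)\|^2\le\|X(M_g)-X(\mu)\|^2+\|X(\mu)\|^2\le2\|X(M_g)-X(\mu)\|^2.$$
The final bound also holds if truncation changes nothing. Moreover $\|Y_g-X(\mu)\|^2\le9L_0/4$. By Lemma 5(1), therefore,
$$\|Y_g-X(\mu)\|^2\le3C\min(L_0,\mathcal H(\mu,M_g)).$$

For good $\tau$, let $e_j(\tau)=\mathbb E_g\|Y_g-X(\mu)\|^2$ over random blocks of width $2^j$. Put $e_j(\tau)=0$ for other $\tau$. Lemma 4 gives
$$\mathbb E_\mu e_j\le D2^{-j}.\tag{5}$$

**Step 4: All blocks.** Put $\bar\Delta=\sum_jK_j^{-1}\sum_{g\text{ at level }j}\Delta_g$. Fix a good $\tau$, and take expectations over the data $x\sim P^N$. Let $b_0=e_0$ and $b_j=2e_j+2e_{j-1}$ for $j\ge1$. By (5), $\mathbb E_\mu b_j\le6D2^{-j}$.

At level $j\ge1$ we have $\mathbb E\|\Delta_g\|^2\le\mathbb E\|Y_g-Y_{g'}\|^2\le b_j$. At level 0 the variance of $\Delta_g$ is at most $b_0$. The blocks are independent and $K_j\ge2^{\ell-j}$, so
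$$\mathbb E\|\bar\Delta-\mathbb E\bar\Delta\|^2\le\sum_{j=0}^\ell b_j2^{j-\ell}.$$

Without the second truncation, $\mathbb E\bar\Delta$ would telescope to $\bar Y$, the mean of $Y_g$ over blocks of width $2^\ell$. By Jensen's inequality, $\|\bar Y-X(\mu)\|^2\le e_\ell$. Every vector $F$ satisfies
$$\|F-[F]_L\|\le\|F\|\,\mathbf 1[\|F\|^2>L]\le\|F\|^2/\sqrt L.$$
Hence $\|\mathbb E\bar\Delta-\bar Y\|\le\sum_{j=1}^\ell b_j2^{j-\ell}$.

Combine these three errors using $\min(1,(a+b+c)^2)\le3a^2+3b^2+3c$ for nonnegative $a,b,c$. Averaging over $\tau\sim\mu$, independently of $x$, gives
$$\mathbb E_x\mathbb E_\mu\min\big(1,\|\bar\Delta-X(\mu)\|^2\big)\le\eta+36(\ell+1)D2^{-\ell}\le2\eta.\tag{6}$$

**Step 5: The ideal client.** For fixed $x$, let $S_x$ be the strategy with next-bit probability $\mathrm{Dec}(\mathrm{Enc}(\nu^\circ_t)+\bar\Delta_t)$. By Lemma 5(2),
$$\mathcal H(\mu,S_x)\le C\|\bar\Delta-X(\mu)\|^2.$$
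Lemma 3(ii), Jensen's inequality and (6) give
$$\mathbb E_x\mathrm{TV}(\mu,S_x)\le9\sqrt{2C\eta}=\beta/2.$$

**Step 6: The real client.** If values were not rounded, all blocks stayed solvent, and $\hat Z$ were replaced by $Z$, the real client would be exactly $S_x$. We bound the effect of these differences for each fixed $x$.

*Rounding* changes the argument of $\varphi$ by at most $16\lambda2^{-\lambda}$ in each round. It contributes at most $8T\lambda2^{-\lambda}$ in total variation.

*Noise* from one level exceeds $1/\lambda$, after multiplication by $16/K_j$, with probability at most $4\lambda e^{-\lambda}$. This follows from Lemma 2 and the choice of $K_j$. So $\hat Z=Z$ in all rounds except with probability $4T\lambda^2e^{-\lambda}$.

*Solvency* is automatic in case (e). In the other cases, along every transcript, a block at level $j$ has
$$\sum_t\|\Delta_{g,t}\|_p^p\le A_j.$$
In (a) and (b) this is the definition of truncation. In (c) it follows by Cauchy–Schwarz. In (d), Lemma 5(3) gives $\sum_t\|Y_{g,t}\|_1\le CL_0$ for every block, and we apply the triangle inequality.

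Since $V_t$ is fresh, the variables $|v_t(g)|^p\in[0,1]$ have conditional means summing to at most $A_j$. Therefore
$$\mathbb E\exp\Big(\sum_t|v_t(g)|^p\Big)\le e^{(e-1)A_j},$$
and the block exceeds its allowance $2A_j+\lambda$ with probability at most $e^{-\lambda}$. All blocks stay solvent except with probability $e^{-\lambda}\sum_jK_j$.

The number of blocks is bounded by a fixed polynomial in $n,T,1/\beta,1/B$ and $\lambda$. For large enough $C'$, the three contributions total at most $\beta/2$. Averaging over $x$ and adding Step 5 completes the proof. ∎

## B Proof of Theorem 2

We may assume $BN^p\le T$, since otherwise both conclusions hold. Choose $y$ uniformly from $\mathcal U$ and let $P$ be the point mass at $y$. The input is then $x^y=\{(i,y):i\le N\}$. The analyst will choose independent random functions $q_t$ on $\mathcal U$, independently of $y$. Let $\mathcal F_t$ be the client's whole view just before $q_t$ arrives. We use two facts.

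**Fact 1: The value $y$ stays hidden.** By Lemma 1, the view on $x^y$ has $D_2\le2T$ relative to the view on the empty table. By Cauchy–Schwarz, any guess $\hat y$ computed from the view satisfies
$$\Pr[\hat y=y]\le\frac1{|\mathcal U|}\sum_{w\in\mathcal U}\big(e^{2T}\Pr\nolimits_\emptyset[\hat y=w]\big)^{1/2}\le\frac{e^T}{\sqrt{|\mathcal U|}}=(e/4)^T=:\xi.$$

**Fact 2: Distinguishing inputs costs budget.** Fix $\mathcal F_t$ and $q_t$, and continue round $t$ on two inputs $x,x'$. The probabilities of a given answer differ by at most
$$\Big(\mathbb E_x\sum_{Q\text{ in round }t}\gamma_Qd_Q^{\,p}\Big)^{1/p}.$$
For $p=1$, couple the runs query by query: they separate at $Q$ with probability at most $\gamma_Qd_Q$. For $p=2$, use the chain rule for KL and Pinsker's inequality.

**Part 1: PINQ with a pure budget.** Write answers as $\pm1$, and let the $q_t:\mathcal U\to\{\pm1\}$ be uniformly random. Put
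$$b=\lceil2\sqrt T\rceil,\qquad S_t=\sum_{s\le t}a_sq_s(y).$$
Let $\sigma$ be the first $t$ with $|S_t|=b$, or $T$ if there is none. On input $y$, in rounds $t\le\sigma$, the mechanism answers $a$ with probability
$$\frac{3b+S_{t-1}+a\,q_t(y)}{2(3b+S_{t-1})}.$$
Afterwards it answers uniformly. The product telescopes, so an answer sequence has probability $2^{-T}(1+S_\sigma/(3b))$. The factor in parentheses lies in $[2/3,4/3]$, so the mechanism is $(\ln2)$-DP.

Let $\mathbb E_0$ refer to uniformly random answers, under which $S$ is a simple random walk. Kolmogorov's inequality gives $\Pr_0[\sigma<T]\le T/b^2\le1/4$. Hence $\mathbb E_0S_\sigma^2=\mathbb E_0\sigma\ge3T/4$. As $\mathbb E_0S_\sigma=0$ and $b\le3\sqrt T$, the mechanism has
$$\mathbb E[S_\sigma/b]=\mathbb E_0S_\sigma^2/(3b^2)\ge1/36.$$
Since $|S_\sigma/b|\le1$, a simulating client has $\mathbb E[S_\sigma/b]\ge1/36-2/100>1/130$.

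We now bound this expectation from above. The event $\{\sigma\ge t\}$ is determined by $y$ and $\mathcal F_t$, so
$$\mathbb ES_\sigma\le\sum_t\mathbb E\,\big|\mathbb E[a_tq_t(y)\mid y,\mathcal F_t]\big|.$$
Let $\psi_t(q)$ be the mean answer to question $q$ when round $t$ is continued from $\mathcal F_t$ on the *empty* table. By Fact 2 and Lemma 1, replacing $a_t$ by $\psi_t(q_t)$ in every term changes the sum by at most $2BN$.

The functions $q\mapsto q(w)$, for $w\in\mathcal U$, are orthonormal. So the coefficients $\hat\psi_t(w)=\mathbb E_q[\psi_t(q)q(w)]$ satisfy $\sum_w\hat\psi_t(w)^2\le1$. If $\pi_t$ is the law of $y$ given $\mathcal F_t$, then Fact 1 gives
$$\mathbb E|\hat\psi_t(y)|\le\mathbb E\|\pi_t\|_2\le\big(\mathbb E\max_w\pi_t(w)\big)^{1/2}\le\sqrt\xi.$$
Thus $b/130\le2BN+T\sqrt\xi$. Since $T\sqrt\xi\to0$, part 1 follows.

**Part 2: Featherweight clients.** Let the values $q_t(w)\in\{0,1\}$ be independent with mean $1/T$. Let $t^*$ be the first round with $q_t(y)=1$, or $\infty$ if there is none. It is finite with probability at least $1-1/e$. A conversation *succeeds* if its first answer 1 comes in round $t^*$.

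Run AboveThreshold on the counts $\sum_iq_t(z_i)$ with threshold $n/2$, answering 0 after it halts. With $\varepsilon=1$, except with probability $1/100$, it is correct on every count farther than $8\ln(200T)$ from the threshold [9, Theorem 3.24]. For a suitable $n=O(\log T)$ it therefore succeeds with probability at least $0.62$. A simulating client succeeds with probability at least $0.6$.

Let $E_t$ be the event that $t^*\ge t$ and all earlier answers were 0. Condition on $\mathcal F_t$ and $E_t$, and let $\pi_t$ be the resulting law of $y$. The question $q_t$ is independent of all these. When round $t$ is continued on $x^w$ with question $q$, let $f(q,w)$ be the probability of answering 1 and $b_t(q,w)$ the expected budget spent.

A parallel query of cost $s^p\gamma$ has $\sum_Q\gamma d_Q^p\le s^p\gamma(2N)^p$ between any two of these inputs. So Fact 2 gives, for every $w$,
$$F(q):=\max_{w'}f(q,w')\le f(q,w)+2N\,b_t(q,w)^{1/p}.\tag{7}$$

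The variable $\sum_w\pi_t(w)q(w)$ has mean $1/T$ and standard deviation at most $\|\pi_t\|_2$. The conditional probability of succeeding in round $t$ is therefore
$$\mathbb E_q\sum_w\pi_t(w)q(w)f(q,w)\le\frac1T\,\mathbb E_qF(q)+\|\pi_t\|_2.$$

Apply (7) with $w=y$, remove the conditioning and sum over $t$. The success probability is at most
$$\frac1T\sum_t\Pr[E_t,\,a_t=1]+\frac{2N}T\sum_t\mathbb E\,b_t(q_t,y)^{1/p}+\sum_t\mathbb E\big[\mathbf 1_{E_t}\|\pi_t\|_2\big].$$

The events in the first sum are disjoint, so the first term is at most $1/T$. Total spending is at most $B$, so Jensen's inequality bounds the second term by $2N(B/T)^{1/p}$. For the third, guessing the mode of $\pi_t$ is correct with probability at least $\mathbb E[\mathbf 1_{E_t}\max_w\pi_t(w)]$. Fact 1 therefore bounds that term by $T\sqrt\xi$. Hence
$$0.6\le1/T+2N(B/T)^{1/p}+T\sqrt\xi,$$
which proves part 2. ∎

## C Proof of Theorem 3

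**Soundness.** Fix the functions supplied to a meter and the outputs it returns. The contributions of each slot are then determined by that slot's contents. Adding or removing one record affects one slot. Let $v_t$ be the contribution of that slot and $w_t$ the total of the others. We compare the meter with one in which that slot always contributes 0.

Over the rounds with numerical output, the logarithm of the density ratio is
$$\sigma^{-2}\sum_t\big(v_ty_t-v_tw_t-v_t^2/2\big).$$
Every slot has $\sum_tv_{i,t}^2\le\Lambda+1\le2\Lambda$. By Cauchy–Schwarz, $|\sum_t(v_tw_t+v_t^2/2)|\le2K\Lambda$. The signed balance can overshoot its limit by at most $2K$, so $|\sum_tv_ty_t|\le4K\Lambda$.

There is at most one output $\bot$. If the sum of contributions in that round is $w\in[-K,K]$, its probability is
$$\bar\Phi\Big(\frac{2K-w}\sigma\Big)+\bar\Phi\Big(\frac{2K+w}\sigma\Big),$$
where $\bar\Phi$ is the standard Gaussian tail. The Gaussian hazard rate at $s\ge1$ is at most $s+1$. So the logarithm of this probability is $(4K/\sigma^2)$-Lipschitz in $w$.

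One comparison thus changes the log density by at most $10K\Lambda/\sigma^2$ in absolute value. Neighbouring tables differ by at most twice this amount, which is the parameter charged. The density of any client's view factorises over its meters and ordinary queries, so Lemma 1 applies as before.

**Simulation.** Use the client of Theorem 1(a), with the same $\ell,L_j,\Lambda_j$ and a sufficiently large constant $C'$. Partition the input by level. On level $j$, replace the metered sum by a signed meter whose slots are the blocks, with
$$K_j=\big\lceil2^{\ell-j}+5120\lambda^4\Lambda_j/B\big\rceil,\qquad\sigma_j=K_j/(16\lambda^2).$$
The total charge is $\max_j20K_j\Lambda_j/\sigma_j^2\le B$. Steps 3–5 of Appendix A are unchanged, since Lemma 5 holds for any law of $Z$. So are the rounding bound and the bound on $\sum_tv_t(g)^2$ in Step 6.

Each Gaussian noise has magnitude at most $\lambda\sigma_j$, except with probability $2e^{-\lambda^2/2}$. When all do, no meter returns $\bot$ and $|\hat Z|\le1$.

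While every slot has $\sum_tv_{i,t}^2\le\Lambda_j$, the noiseless part of each signed balance has magnitude at most $K_j\Lambda_j$, by Cauchy–Schwarz. The remaining part is a martingale with conditionally Gaussian increments and total conditional variance at most $2\Lambda_j\sigma_j^2$. The probability that it ever exceeds $K_j\Lambda_j$ in magnitude is at most
$$2\exp\big(-K_j^2\Lambda_j/(4\sigma_j^2)\big)\le e^{-\lambda}.$$

A union bound over rounds and slots shows that the real and ideal clients differ by at most $\beta/2$. The number of records is
$$\sum_jn2^jK_j=\tilde O\big(n(L_0+4^\ell)/B\big)=\tilde O\big(n(1+\varepsilon n)^2/(\beta^4B)\big).\qquad∎$$
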